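# Following a faint alignment by birth or death in a neighborhood: linear time in the plane and optimal temperature on trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the reversible jump sampler that adds or removes one object at the end of an alignment. The image contains one hidden alignment, which crosses it from left to right and is drawn from a known Markov prior. Given this alignment, the data of distinct objects are independent.

We first consider planar images, with bounded steps and a bounded density of candidate objects. We prove that, however faint the contrast, a suitable data term, fixed temperature and reference intensity make the sampler cross an $n\times H$ image in $O(n+H)$ expected iterations. It starts from the empty configuration. After $O(\log H)$ columns, its departures from the hidden alignment have exponential tails. The constants depend on the contrast but not on the prior. With the untuned posterior weights, the time is $O((n+H)\log^4(n+H))$ in probability.

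We then consider regular trees, above the detection threshold and under a moment condition. We compute the exact exponent of the running time on an explicit domain of temperatures and intensities. Its infimum is the best exponent that any search procedure can achieve, and it is approached at a temperature larger than one.

**Key-words:** RJMCMC, birth or death in a neighborhood, curve detection, reference measure, temperature, directed polymer, sequential decoding

## Introduction

Many objects of interest in images form alignments, such as roads or rows of buildings. To help such patterns grow, Ortner, Descombes and Zerubia [17] added to the sampler of Geyer and Møller [7] a move that proposes an object next to an existing one. They proved geometric ergodicity, observed a gain in experiments, and asked how the reference measure affects the result.

Geometric ergodicity does not say how long it takes to find the objects. Recent quantitative bounds for point process samplers, such as [8], concern repulsive or weak interactions. We treat the question for a single alignment hidden in noise, where the interaction is as strong as possible.

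Three lines of work are close to ours:

- **Detection of paths.** Thresholds on lattices and trees are given in [1] and [4], and the posterior is studied in [11]. Specially designed sublinear detectors appear in [20].
- **Tree search.** The tree model for roads is due to Geman and Jedynak [6]. Yuille and Coughlan [21], [5] obtained linear expected cost for A* search at high enough contrast. Sequential decoding of tree codes has a Pareto cost [9], [2], and our optimal exponent is its analogue. Powers of the posterior are known to be optimal for independent random guessing [19].
- **Metropolis chains on paths.** Moves at the end of a path go back to Berretti and Sokal [3]. Maillard and Zeitouni [16] study their speed on a disordered tree with no hidden path.

In the plane, we show that the sampler finds and follows the alignment in linear time at *every* positive contrast. In a large square image it therefore reads a vanishing fraction of the pixels. On trees, we show that it approaches the optimal exponent among *all* procedures, whereas using the posterior itself, or a cooled version of it, costs a power of $n$. To our knowledge, neither result was known for a Markov chain sampler. Both hold in the model of section 2, and both concern the time needed to build the alignment rather than a mixing time.

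Section 3 gives the algorithm and its properties. Sections 4 to 6 contain the proofs.

## 1 Notations

| Symbol | Meaning |
|---|---|
| $S_k$ | candidate objects of layer $k$; $H=\operatorname{card}S_1$ |
| $V(u)$ | neighborhood of $u$: the objects that can follow it |
| $p(u,v)$ | prior probability that $v$ follows $u$ |
| $\mathbf x$, $n(\mathbf x)$ | an alignment and its number of steps |
| $\xi=(\xi_k)$ | hidden alignment |
| $P$, $Q$, $L$ | laws of a datum on and off $\xi$, and $L=dP/dQ$ |
| $g$, $T$, $z$ | data term, temperature, reference intensity |
| $a_u$, $h(\mathbf x)$ | weight of an object, weight of an alignment |
| $\tau_n$ | number of iterations needed to reach length $n$ |
| $c$, $C$ | positive constants, which may change from line to line |

## 2 Point process framework

**Objects.** The candidates form finite layers $S_1,S_2,\dots$. We add a fictitious object $o$ and put $S_0=\{o\}$. Each $u\in S_k$ has a nonempty neighborhood $V(u)\subseteq S_{k+1}$, with $V(o)=S_1$.

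An *alignment from $u$* is a sequence $\mathbf x=(u_0,\dots,u_k)$ with $u_0=u$ and $u_{i+1}\in V(u_i)$. Its *tip* is $u_k$. A configuration is an alignment from $o$, and $(o)$ is the empty configuration.

**Prior and data.** Let $p(u,\cdot)$ be a positive probability on $V(u)$. The hidden alignment $\xi$ is the Markov chain with transitions $p$ started at $o$. Given $\xi$, the data $Y_u$, $u\ne o$, are independent, with law $P$ if $u$ lies on $\xi$ and law $Q$ otherwise. We assume throughout that $P$ and $Q$ are distinct and mutually absolutely continuous.

We write $\mathbb P$ for this model, including the randomness of the sampler. We write $\mathbb P_u$ for the model with $\xi_0=u$, and $\mathbb P_Q$ for the law under which all data are independent with law $Q$. The symbol $\mathbb E_P$ refers to a single datum of law $P$.

**Density.** Given a real function $g$ and numbers $T,z>0$, put
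$$a_u=z\,e^{g(Y_u)/T},\qquad h(\mathbf x)=\prod_{i=1}^{n(\mathbf x)}p(u_{i-1},u_i)\,a_{u_i}.$$
The choice $g=\log L$, $T=z=1$ gives the *posterior weights*. On configurations of length $k$, $h$ is then proportional to the posterior given the first $k$ layers.

Let $Z(u,v)$ be the total weight of the alignments from $u$ with tip $v$, so that $Z(u,u)=1$. Let $Z_\ell(u)$ be the total weight of the alignments of $\ell$ steps from $u$.

## 3 Birth or death in a neighborhood

### 3.1 Algorithm

We use a discrete form of the kernel of [17, section 4.3], in which both selection laws are concentrated on the tip. A birth from the empty configuration may fall anywhere in the first layer.

**Algorithm A** *Start from $X_0=(o)$. Given $X_t=\mathbf x$ with tip $u$, choose one of the following moves, each with probability $1/2$.*

- **Birth:** *draw $v$ from $p(u,\cdot)$ and append it with probability $\min(1,a_v)$.*
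- **Death:** *if $u\neq o$, remove $u$ with probability $\min(1,1/a_u)$.*

This chain is reversible with respect to $h$. Let $\tau_n$ be the first time at which $n(X_t)=n$. The output is $X_{\tau_n}=(\hat u_0,\dots,\hat u_n)$. We measure its error at layer $j\le n$ by
$$\Lambda_j=j-\max\{k\le j:\hat u_k=\xi_k\},$$
the number of layers since it last met the hidden alignment.

### 3.2 Conditions

We consider two geometries.

**Condition 1 (planar image)** *Each object $u\ne o$ has a height $y(u)\in\mathbb R$, with $|y(v)-y(u)|\le1$ for $v\in V(u)$. In each layer, a closed interval of length $1$ contains the heights of at most $J$ objects.*

For instance, the objects may be the pixels of an image with $H$ rows, and $V(u)$ the adjacent pixels of the next column. The prior need not be invariant.

**Condition 2 (tree)** *The objects form a $b$-ary tree rooted at $o$, with $b\ge2$ and $p=1/b$. Moreover $\mathbb E_QL^s<\infty$ for all real $s$, and $\mathbb E_P\log L>\log b$.*

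The last inequality is the usual detection threshold on a tree (see [1], [11]). Under Condition 2, the function
$$\psi(s)=\log\big(b^{1-s}\,\mathbb E_QL^s\big)$$
is strictly convex, with $\psi(0)>0$, $\psi(1)=0$ and $\psi'(1)>0$. It therefore has exactly one other zero $\theta\in(0,1)$, and it is negative exactly on $(\theta,1)$.

### 3.3 Properties in the plane

**Theorem 1** *Assume Condition 1 and one of the following:*

*(a) $Q=\mathcal N(0,1)$, $P=\mathcal N(\varepsilon,1)$ with $\varepsilon>0$, $g=\log L$ and $T>1$;*

*(b) $g$ is standard normal under $Q$, $\mathbb E_Pe^{|g|}<\infty$, $\mathbb E_Pg>0$, and $T$ is large enough in terms of $P$ and $g$.*

*There are constants $m_0<1$ and $C$, depending only on $J,P,Q,g,T$, with the following property. If $z$ is chosen so that $m=\mathbb E_Qa\in[m_0,1)$, then for all $1\le\ell\le j\le n$,*
$$\mathbb E\,\tau_n\le \frac{C\,(n+H)}{1-m},\qquad \mathbb P(\Lambda_j\ge\ell)\le\frac{C\,(m^\ell+Hm^j)}{1-m}.$$

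**Theorem 2** *Assume Condition 1 and use the posterior weights. Put $N=n+H+8$. There are constants $c,C$, depending only on $J,P,Q$, such that for $t\ge1$ and $1\le\ell\le j\le n$,*
$$\mathbb P\big(\tau_n>t\,N\log^4N\big)\le Ct^{-1/2},\qquad \mathbb P(\Lambda_j\ge\ell)\le C\,(e^{-c\ell}+He^{-cj}).$$

**Comments.** Case (b) covers every pair $P,Q$, once an independent uniform variable is appended to each datum. Choose an event $E$ with $P(E)>Q(E)$, and a half-line $(t,\infty)$ of standard normal probability $Q(E)$. Draw $g$ from the normal law conditioned on this half-line if $Y\in E$, and on its complement otherwise.

The order $n+H$ cannot be improved in general. At least $n$ births are needed. Also, if the prior is uniform on $H$ disjoint horizontal lines, a procedure that reads $t$ data names the right line with probability at most $(t+1)/H$.

### 3.4 Properties on trees

Here $g=\log L$. Each object multiplies the weight by $\alpha=zL^{1/T}/b$. Put
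$$\varphi_0(s)=b\,\mathbb E_Q\alpha^s,\qquad \varphi_1(s)=\mathbb E_P\alpha^{-s},\qquad \kappa_i=\sup\{s\in(0,1]:\varphi_i(s)<1\}.$$
We call $(T,z)$ *admissible* if both sets are nonempty, and we then put $\kappa=\min(\kappa_0,\kappa_1)$. Admissibility is the strict form of the classical criteria for recurrence in the false subtrees [14] and for transience along $\xi$ (see [10]).

**Theorem 3** *Assume Condition 2, and let $(T,z)$ be admissible. Then*
$$\frac{\log\tau_n}{\log n}\longrightarrow\frac1\kappa\quad\text{in probability,}$$
*and $\mathbb P(\Lambda_j\ge\ell)\le Ce^{-c\ell}$ for all $j\le n$. If $\varphi_0(1)<1$ and $\varphi_1(1)<1$, then $\mathbb E\tau_n\le Cn$.*

In particular, the output at time $\tau_{2n}$ contains $\xi_n$ with probability tending to one. Each iteration reads at most one new datum.

We compare the sampler with an arbitrary *search procedure*. Such a procedure may be adaptive and randomized, has unlimited memory, and may read the datum of any object of the tree.

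**Theorem 4** *Assume Condition 2, and put*
$$t^*(n)=\begin{cases}n&\text{if }\theta<1/2,\\ n\log n&\text{if }\theta=1/2,\\ n^{\theta/(1-\theta)}&\text{if }\theta>1/2.\end{cases}$$
*A search procedure that reads $o(t^*(n))$ data names $\xi_n$ with probability tending to zero.*

**Corollary** *Assume Condition 2.*

1. *If $T<1/\theta$ and $z=b^{1-1/T}$, then $(T,z)$ is admissible and*
$$\frac1\kappa=\max\Big(1,\frac1{(1-\theta)T}\Big).$$
*As $T\uparrow1/\theta$, this tends to the optimal exponent $\max(1,\theta/(1-\theta))$.*
2. *If $\theta<1/2$, then $T=2$ and $z=\sqrt b$ give $\mathbb E\tau_n\le Cn$. If $\theta\ge1/2$, every procedure that reads $O(n)$ data names $\xi_n$ with probability tending to zero.*
3. *If $\theta>1/2$ and $T\ne1/\theta$, the infimum of $1/\kappa$ over admissible $z$ is strictly larger than $\theta/(1-\theta)$.*

Thus the square root of the posterior weights works in linear time whenever any procedure does. The posterior weights themselves have exponent $1+\theta/(1-\theta)$.

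**Toy example.** For Gaussian noise with contrast $\varepsilon$, we have $\theta=2\log b/\varepsilon^2$. If $\varepsilon^2=3\log b$, the optimal exponent is $2$, and it is approached as $T\uparrow3/2$. With $z$ as in item 1, the exponent is $3$ at $T=1$ and $6$ at $T=1/2$.

## 4 Proof: general estimates

We use standard facts on electrical networks, and Harris' inequality for monotone functions of independent variables. All can be found in [15].

Fix $n$ and the data. The alignments from an object $u$, stopped at layer $n$, form a finite tree. Let $\mathbf x^-$ be $\mathbf x$ without its tip $w$. We give the edge $(\mathbf x^-,\mathbf x)$ the conductance
$$\chi(\mathbf x)=\tfrac12\,h(\mathbf x)\min(1,1/a_w).$$
Let $r(u)$ be the effective resistance between the root and layer $n$ in this tree, with $r=0$ on $S_n$. Every conductance is nondecreasing in each $a_v$, so $r(u)$ is nonincreasing in each $a_v$.

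### 4.1 Time and error

Distinct alignments may share objects, and a false alignment may rejoin $\xi$. The next lemma allows for both.

**Lemma 1** *For $0<s\le1$, put $B(k,\ell)=\max_{u\in S_k}\mathbb E_u[r(u)^s]\;\mathbb E_Q[Z_\ell(u)^s]$. Then*
$$\mathbb E\,\tau_n^s\le\sum_{k<n}\sum_{\ell\ge0}B(k,\ell),\qquad \mathbb P(\Lambda_j=\ell)\le B(j-\ell,\ell)\quad(1\le\ell\le j\le n).$$

**Proof.** We first condition on $\xi$ and the data. Let $h(\mathbf x)U(\mathbf x)$ be the expected number of times $t<\tau_n$ with $X_t=\mathbf x$. Let $I(\mathbf x)$ be the probability that the output begins with $\mathbf x$. Counting the net crossings of an edge gives
$$I(\mathbf x)=\chi(\mathbf x)\,\big(U(\mathbf x^-)-U(\mathbf x)\big).$$
So $I$ is the unit current and $U$ is its voltage, which vanishes at layer $n$. In particular, $U$ does not increase when an alignment is extended.

The subtree issued from a configuration $\mathbf x'$ with tip $u$ has resistance $r(u)/h(\mathbf x')$. Hence
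$$U(\mathbf x')=I(\mathbf x')\,r(u)/h(\mathbf x').$$

Given $\mathbf x$, let $k$ be the last layer at which it meets $\xi$, and let $\mathbf x'$ be its first $k$ steps. Then
$$h(\mathbf x)U(\mathbf x)\le h(\mathbf x)U(\mathbf x')= I(\mathbf x')\,r(\xi_k)\,\frac{h(\mathbf x)}{h(\mathbf x')}.\tag{1}$$
If $\mathbf x\ne\mathbf x'$, the right side also bounds $I(\mathbf x)$, because $\chi\le h$.

Let $M_{k,\ell}$ be the total weight of the alignments of $\ell$ steps from $\xi_k$ that do not meet $\xi$ again. The currents $I(\mathbf x')$ at length $k$ sum to one. Summing (1) thus gives
$$\mathbb E[\tau_n\mid\xi,Y]\le\sum_{k<n}\sum_{\ell\ge 0} r(\xi_k)M_{k,\ell},\qquad \mathbb P(\Lambda_j=\ell\mid\xi,Y)\le r(\xi_{j-\ell})M_{j-\ell,\ell}.$$

Given $\xi$, the weights $a_v$ are independent. The variable $r(\xi_k)$ is nonincreasing in them, and $M_{k,\ell}$ is nondecreasing. Moreover, $M_{k,\ell}$ involves only data of law $Q$, and is a sum over a subset of the alignments defining $Z_\ell(\xi_k)$. On $\{\xi_k=u\}$, Harris' inequality therefore gives
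$$\mathbb E[(r(\xi_k)M_{k,\ell})^s\mid\xi]\le\mathbb E[r(u)^s\mid\xi]\;\mathbb E_Q[Z_\ell(u)^s].$$
By the Markov property, $\mathbb E(r(\xi_k)M_{k,\ell})^s\le B(k,\ell)$. We conclude with Jensen's inequality, the subadditivity of $t^s$, and $\min(1,t)\le t^s$. ∎

### 4.2 Resistance

At low contrast the hidden alignment can have exponentially small weight, so a flow along it is useless. We instead spread the flow over all alignments that meet $\xi$ every $k$ layers.

For $v$ reachable from $u$, put
$$D(u,v)=2\sum_w(1+a_w)\,Z(w,v),$$
where $w\ne u$ ranges over the objects lying on some alignment from $u$ to $v$.

**Lemma 2** *Let $0<s\le1$, $k\ge1$ and $q<1$. Suppose that for all $u\neq o$ and $1\le j\le k$,*
$$\mathbb E_u\big[Z(u,\xi_k)^{-s}\big]\le q,\qquad \mathbb E_u\Big[\Big(\frac{D(u,\xi_j)}{Z(u,\xi_j)}\Big)^s\Big]\le K.$$
*Put $R=K/(1-q)$. Then, for every $n$,*
$$\mathbb E_u\,r(u)^s\le R\quad(u\ne o),\qquad \mathbb E\,r(o)^s\le H^s\big(2+(2+R)\,\mathbb E_Pa^{-s}\big).$$

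**Proof.** Let $v$ be reachable from $u$, in a layer of index at most $n$. Through each alignment $\mathbf x$ from $u$ with tip $w$, up to the layer of $v$, send the flow $h(\mathbf x)Z(w,v)/Z(u,v)$. This is a unit flow, and its energy is
$$\sum_w2\max(1,a_w)\frac{Z(u,w)Z(w,v)^2}{Z(u,v)^2}\le\frac{D(u,v)}{Z(u,v)},$$
since $Z(u,w)Z(w,v)\le Z(u,v)$.

Beyond each $\mathbf x$ with tip $v$, continue with a multiple of the unit current of its subtree. This adds the energy
$$\sum_{\mathbf x}\frac{h(\mathbf x)^2}{Z(u,v)^2}\,\frac{r(v)}{h(\mathbf x)}=\frac{r(v)}{Z(u,v)}.$$
Thomson's principle gives
$$r(u)\le\frac{D(u,v)+r(v)}{Z(u,v)}.\tag{2}$$

Under $\mathbb P_u$, take $v=\xi_k$, or the hidden object of layer $n$ if fewer than $k$ layers remain. Given $v$, the variable $r(v)$ is independent of $Z(u,v)$ and has its $\mathbb P_v$ law. Backward induction on the layer gives $\mathbb E_ur(u)^s\le K+qR=R$.

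For $u=o$, use (2) with $v=\xi_1$, and note that $\mathbb E\,p(o,\xi_1)^{-s}=\sum_vp(o,v)^{1-s}\le H^s$. ∎

## 5 Proof: planar images

We assume Condition 1. From $u\ne o$, at most $2Jk$ objects can be reached in exactly $k\ge 1$ steps, and at most $2Jk^2$ in $1$ to $k$ steps.

### 5.1 A bound that is uniform in the prior

The proof below uses a quadratic statistic in the spirit of [4] and [12], and a coarse graining as in [12]. We shall need the bound for arbitrary laws on alignments, including laws that are not Markov.

**Lemma 3** *There is $c=c(J,P,Q)>0$ with the following property. Let $u\ne o$, let $\lambda$ be any probability on the alignments of $\ell$ steps from $u$, and put $W=\sum_{\mathbf x}\lambda(\mathbf x)\prod_{i=1}^\ell L(Y_{u_i})$. Then*
$$\mathbb E_Q\sqrt W\le4e^{-c\ell}.$$

**Proof.** Let $\mathbb P^{\mathbf x}$ be the law of the data when the hidden alignment is $\mathbf x$. Choose a function $f$ with $|f|\le1$, $\mathbb E_Qf=0$ and $\delta=\mathbb E_Pf>0$. Put $\gamma_k=\sum_{j\le k}1/j$.

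*One box.* A box is the set of objects of $k$ consecutive layers whose heights lie in a given closed interval of length $3k$. It has at most $3Jk^2$ objects. For $v,w$ in the box, put $\Gamma(v,w)=1/j$ if their layers differ by $j\ge1$ and $|y(v)-y(w)|\le j$. Put $\Gamma(v,w)=0$ otherwise. Then $\sum_w\Gamma(v,w)^2\le4J\gamma_k$ for every $v$.

Consider
$$F=\sum_{v,w}\Gamma(v,w)f(Y_v)f(Y_w).$$
Its mean under $\mathbb P_Q$ is zero. If $\mathbf x$ has an object of the box in each of the $k$ layers, its mean under $\mathbb P^{\mathbf x}$ is $2\delta^2k(\gamma_k-1)$.

Center the variables $f(Y_v)$. The linear and quadratic parts of $F$ are then uncorrelated, since $\Gamma$ vanishes on the diagonal. Under either law,
$$\operatorname{Var}F\le4\|\Gamma\mathbf 1_{\mathbf x}\|_2^2+2\sum_{v,w}\Gamma(v,w)^2\le16Jk^2\gamma_k+24J^2k^2\gamma_k.$$
Here we bounded $\|\Gamma\mathbf 1_{\mathbf x}\|_2$ by the sum of the norms of $k$ columns.

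Say that the box *fires* if $F>\delta^2k(\gamma_k-1)$. By Chebyshev's inequality, both error probabilities are at most
$$e_k=\frac{40J^2\gamma_k}{\delta^4(\gamma_k-1)^2},$$
which tends to zero. Fix $k$ with $6\sqrt{e_k}\le1/4$.

*Chains of boxes.* Cut the first $Nk$ layers after $u$ into $N=\lfloor\ell/k\rfloor$ slabs. Suppose that an alignment has height in $[ik,(i+1)k)$ just before a slab. It then crosses the box of this slab with interval $[(i-1)k,(i+2)k]$, and its next index differs from $i$ by at most one. So at most $3^N$ sequences of boxes can occur.

Let $A$ be the event that one of these sequences has at least $N/2$ firing boxes. Different slabs are independent, so for every $\mathbf x$,
$$\mathbb P_Q(A)\le6^Ne_k^{N/2}\le4^{-N},\qquad \mathbb P^{\mathbf x}(A^c)\le2^Ne_k^{N/2}\le4^{-N}.$$
We have $\mathbb E_QW=1$ and $\mathbb E_Q[W\mathbf 1_{A^c}]=\sum\lambda(\mathbf x)\mathbb P^{\mathbf x}(A^c)$. The Cauchy–Schwarz inequality on $A$ and on $A^c$ gives $\mathbb E_Q\sqrt W\le2\cdot2^{-N}\le4\cdot2^{-\ell/k}$. ∎

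### 5.2 The effect of heating

If $W$ is the true likelihood ratio, the mean of $1/W$ in presence of the alignment is exactly one. The key step is that this mean becomes exponentially small once $W$ underestimates the contrast.

**Lemma 4** *Let $0<\eta<\varepsilon$, and let $G=(G_v)$ be independent standard normal variables. With $\lambda$ as in Lemma 3, put*
$$W(G)=\sum_{\mathbf x}\lambda(\mathbf x)\prod_{i=1}^\ell e^{\eta G_{u_i}-\eta^2/2},\qquad f_{\mathbf x}(t)=\mathbb E\,\frac1{W(G+t\mathbf 1_{\mathbf x})}.$$
*Then $\sum_{\mathbf x}\lambda(\mathbf x)f_{\mathbf x}(\varepsilon)\le4e^{-c'\ell}$, where $c'>0$ depends only on $J,\eta,\varepsilon$.*

**Proof.** Each $f_{\mathbf x}$ is finite, positive and nonincreasing. The number $f_0=f_{\mathbf x}(0)=\mathbb E[1/W]$ does not depend on $\mathbf x$.

Prékopa's theorem [18] states that the marginals of a log-concave function are log-concave. Since $\log W$ is convex and the Gaussian density is log-concave, each $f_{\mathbf x}$ is log-concave.

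For a set $\mathcal B$ of alignments, let $W_{\mathcal B}$ be the sum defining $W$ restricted to $\mathcal B$. The Gaussian shift formula gives
$$\sum_{\mathbf x\in\mathcal B}\lambda(\mathbf x)f_{\mathbf x}(\eta)=\mathbb E\,\frac{W_{\mathcal B}}W\le1.\tag{3}$$
Let $c$ be the constant of Lemma 3 for the pair $\mathcal N(\eta,1)$, $\mathcal N(0,1)$, and take
$$\mathcal B=\{\mathbf x:f_{\mathbf x}(\eta)>e^{-c\ell}f_0\}.$$
This set is deterministic, and (3) gives $\lambda(\mathcal B)f_0\le e^{c\ell}$.

For $\mathbf x\notin\mathcal B$, log-concavity at the points $0<\eta<\varepsilon$ gives
$$f_{\mathbf x}(\varepsilon)\le f_{\mathbf x}(\eta)\Big(\frac{f_{\mathbf x}(\eta)}{f_0}\Big)^{(\varepsilon-\eta)/\eta}\le f_{\mathbf x}(\eta)\,e^{-c\ell(\varepsilon-\eta)/\eta}.$$
By (3) applied to the complement of $\mathcal B$, these alignments contribute at most $e^{-c\ell(\varepsilon-\eta)/\eta}$.

If $\lambda(\mathcal B)>0$, Lemma 3 applied to $\lambda(\cdot\mid\mathcal B)$ gives $\mathbb E\sqrt{W_{\mathcal B}}\le4\sqrt{\lambda(\mathcal B)}\,e^{-c\ell}$. By monotonicity, (3) and Hölder's inequality, the alignments of $\mathcal B$ contribute at most
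$$\mathbb E\Big(\frac{W_{\mathcal B}}W\Big)^{1/3}\le\big(\mathbb E\sqrt{W_{\mathcal B}}\big)^{2/3}f_0^{1/3}\le(4e^{-c\ell})^{2/3}\big(\lambda(\mathcal B)f_0\big)^{1/3}\le3e^{-c\ell/3}.\qquad∎$$

### 5.3 Proof of Theorem 1

In both cases $a_v=m\,e^{\eta G_v-\eta^2/2}$, with $G_v$ standard normal under $Q$. In case (a), $G_v=Y_v$ and $\eta=\varepsilon/T<\varepsilon$. In case (b), $G_v=g(Y_v)$ and $\eta=1/T$.

We claim that, for every $\lambda$ and with $W$ as in Lemma 4,
$$\sum_{\mathbf x}\lambda(\mathbf x)\,\mathbb E^{\mathbf x}[1/W]\le4e^{-c'\ell}.\tag{4}$$
In case (a), this is Lemma 4.

In case (b), since $\mathbb E_PG>0$, we have $\eta\le1$ and $1/\mathbb E_Pe^{-\eta G}\ge e^{5\eta^2/2}$ for all large $T$. As a function of one coordinate, $W=A_1+A_2e^{\eta G_v}$ with $A_1,A_2\ge0$. Hence $1/W$ is concave in $e^{-\eta G_v}$ and convex in $e^{\eta G_v}$. With $G'\sim\mathcal N(2\eta,1)$, two uses of Jensen's inequality give
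$$\mathbb E_P\frac1{A_1+A_2e^{\eta G}}\le\frac1{A_1+A_2e^{5\eta^2/2}}\le\mathbb E\frac1{A_1+A_2e^{\eta G'}}.$$
Replacing the coordinates along $\mathbf x$ one at a time, we obtain $\mathbb E^{\mathbf x}[1/W]\le f_{\mathbf x}(2\eta)$. Lemma 4 with $\varepsilon=2\eta$ gives (4).

Now let $u\ne o$, and let $p_k(u,v)$ be the $k$-step transition probability of the prior. Given $\xi_k=v$, the first $k$ steps of $\xi$ have some law $\lambda_v$. We have $Z(u,v)=m^kp_k(u,v)W$, where $W$ is built from $\lambda_v$. Summing (4) over the reachable $v$ gives
$$\mathbb E_u\big[Z(u,\xi_k)^{-1}\big]\le8Jk\,m^{-k}e^{-c'k}.$$
Fix $k$ with $8Jke^{-c'k}\le1/4$, and put $m_0=2^{-1/k}$. For $m\in[m_0,1)$, the first hypothesis of Lemma 2 holds with $s=1$ and $q=1/2$.

For the second hypothesis, let $j\le k$ and condition on $\xi_j=v$. By Jensen's inequality, $p_j(u,v)/Z(u,v)$ is at most an average of products $\prod a_{u_i}^{-1}$. So $p_j(u,v)D(u,v)/Z(u,v)$ is bounded by a positive combination of monomials, with total coefficient at most $8Jk^2$. Each monomial involves at most $2k$ distinct weights, with exponents $\pm1$.

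Let $A\ge1$ bound the means of $a$ and $1/a$ under $P$ and $Q$, for $m\in[1/2,1]$. Summing over $v$, we may take $K=16J^2k^3A^{2k}$.

Finally, $\mathbb E_QZ_\ell(u)=m^\ell$ for every $u$. Lemma 2 gives $B(i,\ell)\le Cm^\ell$ for $i\ge1$, and $B(0,\ell)\le CHm^\ell$. Lemma 1 concludes. ∎

### 5.4 Proof of Theorem 2

Let $s=1-\eta$ with $0<\eta\le1/2$, and let $u\neq o$. We have $\mathbb E_QZ_\ell(u)=1$. Lemma 3, with Hölder's and Jensen's inequalities, gives
$$\mathbb E_QZ_\ell(u)^s\le4e^{-2c\eta\ell},\qquad\mathbb E_QZ_\ell(u)^\eta\le4e^{-2c\eta\ell}.$$

For the posterior weights, $\mathbb E_u[F;\xi_j=v]=\mathbb E_Q[F\,Z(u,v)]$ whenever $F\ge0$ depends on the data of the next $j$ layers. Therefore
$$\mathbb E_uZ(u,\xi_k)^{-s}=\sum_v\mathbb E_QZ(u,v)^\eta\le8Jk\,e^{-2c\eta k},$$
$$\mathbb E_u\frac{D(u,\xi_j)}{Z(u,\xi_j)}=\sum_v\mathbb E_QD(u,v)\le8Jj^2.$$
With $k=\lceil C\eta^{-3/2}\rceil$ and $C$ large, Lemma 2 applies with $q=1/2$ and $K=8Jk^2$.

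For the first step, subadditivity gives $\mathbb E_QZ_\ell(o)^s\le H^{1-s}\max_{v\in S_1}\mathbb E_QZ_{\ell-1}(v)^s$. Also $\mathbb E_PL^{-s}\le1$. Hence
$$B(i,\ell)\le C\eta^{-3}e^{-2c\eta\ell}\quad(i\ge1),\qquad B(0,\ell)\le CH\eta^{-3}e^{-2c\eta\ell}.$$

Lemma 1 with $\eta=1/2$ gives the bound on $\Lambda_j$. For every $\eta$, it also gives $\mathbb E\tau_n^{1-\eta}\le CN\eta^{-4}$. We take $\eta=1/\log N$ and apply Markov's inequality, noting that $(N\log^4N)^\eta$ is bounded. ∎

## 6 Proof: trees

We assume Condition 2, and we identify a configuration with its tip.

### 6.1 Upper bounds in Theorem 3

Let $0<s<\kappa$. By convexity, $\varphi_1(s)<1$. Lemma 2 applies with $k=1$ and $q=\varphi_1(s)$, since $Z=\alpha$ and $D/Z=2b+2/\alpha$ for one step.

Choose $s'\in[s,1]$ with $\varphi_0(s')<1$. Then
$$\mathbb E_QZ_\ell^s\le(\mathbb E_QZ_\ell^{s'})^{s/s'}\le\varphi_0(s')^{\ell s/s'}.$$
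Lemma 1 gives the bound on $\Lambda_j$ and $\mathbb E\tau_n^s\le Cn$. Letting $s\uparrow\kappa$ bounds the exponent by $1/\kappa$. If $\varphi_0(1)<1$ and $\varphi_1(1)<1$, we may take $s=s'=1$.

### 6.2 Lower bound in Theorem 3

Since $\tau_n\ge n$, we may assume $\kappa<1$. By the bound on $\Lambda_n$, the chain visits $\xi_{\lfloor n/2\rfloor}$ before $\tau_n$ with probability tending to one. It is thus enough to bound from below the hitting time of this object by the unstopped chain.

As in [10], the delay comes from traps. For fixed data and $v\ne w$, reversibility gives
$$\mathbb P(\text{the chain started at }v\text{ hits }w\text{ within }t\text{ steps})\le t\,h(w)/h(v).\tag{5}$$

Let $\iota\in\{0,1\}$ satisfy $\kappa=\kappa_\iota$. Then $\varphi_\iota(\kappa)=1$, and $d=\varphi_\iota'(\kappa)$ is positive by convexity. Fix a small $\delta>0$ and put
$$\ell=\Big\lfloor\frac{(1-\delta)\log n}{\kappa d+2\delta}\Big\rfloor.$$
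We show that the hitting time exceeds $e^{(d-2\delta)\ell}$ with probability tending to one. Letting $\delta\to0$ then finishes the proof.

**Case $\iota=1$: a weak stretch of the hidden alignment.** Under the probability $\alpha^{-\kappa}P$, the variable $\log\alpha$ has mean $-d$. By the law of large numbers and a change of measure, for large $n$,
$$\mathbb P\big(h(\xi_{i+\ell})\le e^{-(d-\delta)\ell}h(\xi_i)\big)\ge\tfrac12e^{-\kappa(d+\delta)\ell}\ge\tfrac12n^{\delta-1}.$$
Disjoint stretches are independent, so with probability tending to one such a stretch occurs before layer $\lfloor n/2\rfloor$. We apply (5) from the first visit to its beginning.

**Case $\iota=0$: a strong false branch.** Consider a tree of pure noise with root weight $1$. Call a branch $(v_0,\dots,v_\ell)$ *strong* if $|\log h(v_j)-dj|\le\delta\ell$ for all $j$.

Let $\Sigma$ be the sum of $h(v)^\kappa$ over the objects of depth $\ell$. Under the probability $\Sigma\cdot\mathbb P_Q$, a uniformly chosen branch has data of law $b\alpha^\kappa Q$, and all other data have law $Q$. Along this branch $\log\alpha$ has mean $d$, so the branch is strong with probability tending to one. Given the branch and its data, the mean of $\Sigma$ is at most $\sum_jh(v_j)^\kappa$. Markov's inequality and a change of measure back to $\mathbb P_Q$ give
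$$\mathbb P_Q(\text{a strong branch exists})\ge c\,\ell^{-1}e^{-\kappa(d+\delta)\ell}.$$

For each $i<\lfloor n/2\rfloor$, fix a false child $u$ of $\xi_i$. Call $i$ a *trap* if a strong branch starts from $u$, and if $a_u$ and $a_{\xi_{i+1}}$ lie in a fixed large compact subset of $(0,\infty)$. Given $\xi$, these events are independent. With probability tending to one there are at least $cn\ell^{-1}e^{-\kappa(d+\delta)\ell}$ traps.

At a trap, let $v$ be the end of a strong branch. The edge $(\xi_i,\xi_{i+1})$ has resistance $R_1\ge2/h(\xi_i)$. Since $\chi(w)=\frac12\min(h(w),h(w^-)/b)$, the path from $\xi_i$ to $v$ has resistance $R_2\le C\ell e^{\delta\ell}/h(\xi_i)$.

From $\xi_i$, the chain reaches $\xi_{i+1}$ before $v$ with probability at most $R_2/(R_1+R_2)$. If it visits $v$ first, we apply (5), with $h(v)/h(\xi_{i+1})\ge ce^{(d-\delta)\ell}$. Thus, given the past at the first visit to $\xi_i$, the passage to $\xi_{i+1}$ takes more than $e^{(d-2\delta)\ell}$ steps with probability at least $c\ell^{-1}e^{-\delta\ell}$.

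The product of this probability and the number of traps is at least $cn^\delta/\ell^2$. So some passage is that long with probability tending to one. ∎

### 6.3 Proof of Theorem 4

After the procedure has named an object, we let it read a child of that object, and then every object in a fixed order. Let $\sigma_k$ be the index of its first reading of a strict descendant of $\xi_k$. Success with $t$ readings implies $\sigma_n\le t+1$.

**Ladder times.** Let $\pi(v)$ be the product of the factors $L/b$ along the path to $v$. The random walk $\log\pi(\xi_k)$ has positive drift. Put $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $\pi(\xi_k)\ge\pi(\xi_{k_i})$. The increments of this sequence are i.i.d. with finite mean.

We claim that for some $c_1\in(0,1)$ and all $\epsilon\in(0,1)$,
$$\mathbb P\big(\pi(\xi_k)\le\epsilon\text{ for some }k<k_1\big)\ge c_1\epsilon^{1-\theta}.\tag{6}$$
This is Cramér's argument. Since $\psi(\theta)=0$, the measure $(L/b)^{\theta-1}P$ is a probability. Under it, the walk has drift $\psi'(\theta)<0$, so with positive probability it is negative at all times $k\ge1$. Its steps have finite variance, so its mean overshoot below $\log\epsilon$ is bounded uniformly in $\epsilon$ [13]. With probability bounded below, it therefore crosses $\log\epsilon$ before $k_1$ with a bounded overshoot. Changing the measure back gives (6).

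**Cost of one ladder step.** Let $\mathcal F_i$ be generated by the randomness of the procedure, by $\xi_{k_i}$, and by the data of all objects that are not strict descendants of $\xi_{k_i}$. These σ-algebras increase, and $\sigma_{k_i}$ is $\mathcal F_i$-measurable.

Given $\mathcal F_i$, the subtree of $\xi_{k_i}$ is a fresh copy of the model. We work in this copy, with $\pi$ normalized to $1$ at its root. Let $\Pi$ be the set of objects $v$ with $\pi(v)\le\epsilon$ whose strict ancestors, except the root, all satisfy $\epsilon<\pi<1$. Call $v$ *missed* if none of the $t$ readings with indices $\sigma_{k_i},\dots,\sigma_{k_i}+t-1$ is a strict descendant of $v$.

The event $E_v$ that $v$ belongs to $\Pi$ and is missed does not depend on the data of the strict descendants of $v$. Hence, in this copy,
$$\mathbb P(v\text{ lies on }\xi,\ E_v)=\mathbb E_Q[\pi(v)\mathbf 1_{E_v}].$$
No element of $\Pi$ descends from another, so all but at most $t$ of them are missed. If $\xi$ passes through a missed element of $\Pi$, then $\sigma_{k_{i+1}}-\sigma_{k_i}\ge t$. Summing over $v$ and using (6),
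$$\mathbb P(\sigma_{k_{i+1}}-\sigma_{k_i}\ge t\mid\mathcal F_i)\ge\mathbb E_Q\sum_{v\in\Pi}\pi(v)-t\epsilon\ge c_1\epsilon^{1-\theta}-t\epsilon.$$
We choose $\epsilon^\theta=c_1/(2t)$. The right side becomes $ct^{-\rho}$, with $\rho=(1-\theta)/\theta$.

**Summation.** The increments $\sigma_{k_{i+1}}-\sigma_{k_i}$ thus dominate an i.i.d. sequence with tails $ct^{-\rho}$, $t=1,2,\dots$. With probability tending to one, at least $c'n$ ladder steps end before layer $n$.

The sum of $\lfloor c'n\rfloor$ such variables is at least of order $t^*(n)$ in probability. For $\rho<1$ this follows from the largest term. For $\rho\ge1$ it follows from the weak law of large numbers, with truncation when $\rho=1$. ∎

### 6.4 Proof of the Corollary

For $z=b^{1-1/T}$ we have $\alpha=(L/b)^{1/T}$, so
$$\varphi_0(s)=e^{\psi(s/T)},\qquad\varphi_1(s)=e^{\psi(1-s/T)}.$$
If $T<1/\theta$, this gives $\kappa_0=\min(1,T)$ and $\kappa_1=\min(1,(1-\theta)T)$, which proves item 1. For $T=2$, both functions equal $e^{\psi(1/2)}$ at $s=1$. Item 2 then follows from Theorems 3 and 4.

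For item 3, fix $T$, and note that $\rho=(1-\theta)/\theta<1$. By Jensen's inequality, admissibility implies $\mathbb E_Q\log\alpha<0<\mathbb E_P\log\alpha$. The admissible $z$ therefore lie in a compact subset of $(0,\infty)$.

Suppose that $\sup_z\kappa\ge\rho$. Passing to a limit, we find $z$ and $s\in(0,1]$ with $\varphi_0(s)\le1$ and $\varphi_1(\rho)\le1$. Put $t=s/(s+\rho)$, so that $t\le\theta$. Hölder's inequality gives
$$\mathbb E_QL^t=\mathbb E_Q\big[(L\alpha^{-\rho})^t(\alpha^s)^{1-t}\big]\le\varphi_1(\rho)^t\big(\varphi_0(s)/b\big)^{1-t}\le b^{t-1}.$$
Thus $\psi(t)\le0$. This forces $t=\theta$, $s=1$, and equality in Hölder's inequality. So $\alpha$ is proportional to $L^\theta$. Since $L$ is not constant, $T=1/\theta$. ∎

**Comment.** The case $\iota=1$ of section 6.2 uses only reversibility and the fact that each move adds or removes a tip. For the weights of item 1, no other birth proposal of this kind can lower the exponent of the time needed to reach $\xi_n$. This includes a pre-explorative birth such as that of [17, section 7.2].

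## Conclusion

For one hidden alignment with independent data and a known prior, birth or death in a neighborhood is an efficient search method. Suitably tuned, it has the optimal order $n+H$ in the plane at every contrast, and it approaches the optimal exponent on trees.

The results also describe the role of the reference intensity in this model. It must be small enough for false branches to be abandoned, and large enough for the true one to advance. On trees with $\theta>1/2$, no admissible intensity compensates for a wrong temperature.

The planar constants are very large when the contrast is small, and the interval $[m_0,1)$ that we obtain is correspondingly narrow. We have treated fixed temperatures only. Time-dependent schedules, curves that turn back, and networks of several alignments remain open.
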